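# Barren Plateaus in Quantum Recurrent Embedding Neural Networks Are Decided by the Growth of the Data Group

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum recurrent embedding neural network (QRENN) alternates trainable gates on a small register with controlled evolutions under data Hamiltonians. Its known trainability guarantee assumes commuting data, a circuit that forms a 2-design on its whole dynamical group, and a probe state with large eigenspace overlap. In this work, we remove all three assumptions and require only that the small trainable blocks be randomly initialized. For commuting data, we compute the gradient variance of the batch loss exactly at every depth. For noncommuting data generating a group of polynomial growth, we prove that every classification task solvable with polynomially many queries has inverse-polynomial gradient variance, at a suitable logarithmic width and every sufficiently large polynomial depth. This holds even when the dynamical Lie algebra is the full special unitary algebra. Conversely, no choice of width, depth or query order gives such a guarantee for a group of superpolynomial growth. The guarantee therefore holds exactly for virtually nilpotent data groups.

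## 1 Introduction

Quantum neural networks are trained with gradients estimated from measurements. Training becomes impractical on a *barren plateau* (BP), where gradients at random initialization are exponentially small in the number of qubits [2]. The dynamical Lie algebra (DLA) predicts the gradient variance of circuits deep enough to form a 2-design on their dynamical group [3, 4]. In supervised learning the data enter the circuit too, and can cause plateaus of their own [5].

Jing, Huang, Shi, Zhang and Wang [1] introduced the QRENN, which couples $m=O(\log n)$ trainable qubits to $n$ data qubits. Their main result [1, Proposition 3] asserts an inverse-polynomial gradient variance under three hypotheses:

1. The Hamiltonians embedded for each sample commute.
2. The circuit is an approximate 2-design on its dynamical group, whose dimension may be exponential.
3. For some sample, the eigenspace overlap $R^2=\sum_{\lambda\neq0}\operatorname{Tr}(\Pi_\lambda\rho)^2$ of the probe $\rho$ is inverse polynomial.

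For batches these hypotheses are not sufficient, because different samples can cancel (Section 4.1).

The closest later result is by Jing, Wang, Yu and Zhang [6]. For a signal-processing circuit on commuting unitaries, with a readout depending on one of them, they prove a probe-independent variance bound that decays as the inverse square root of the depth. Their batch bound, for the squared loss, uses the mean target and the first spectral moment. Wang and Liu [7] compute the mean tangent kernel of scalar quantum signal processing at every depth. The random-walk picture of frequencies for classical data goes back to [8, 9]. For noncommuting controlled operations, Koutahi, Kananian and Jacobsen [10] determine the DLA and find exponential concentration in examples under joint Haar sampling.

In this work, we replace the DLA by the discrete group that the data unitaries generate. We give an exact variance formula for commuting data (Proposition 2) and finite-depth lower bounds for all groups of polynomial growth (Theorem 3). The bounds hold for every probe and detect class differences in moments of any polynomial order. Our main theorem shows that polynomial growth is also necessary (Theorem 5).

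## 2 Preliminaries

**Barren plateau.** As in [1], a parameter $\theta$ is free of BP if $\operatorname{Var}[\partial_\theta\mathcal L]\ge1/\operatorname{poly}(n)$ at initialization.

**Unitary designs.** A random unitary $W$ is a 2-design if $W^{\otimes2}\otimes\overline W^{\otimes2}$ has the same mean as for Haar measure. A uniformly random Clifford unitary on $m$ qubits is an example and needs $O(m^2)$ gates.

**Growth of groups.** Let $\Gamma$ be a group with identity $e$ and generators $s_1,\dots,s_k$. Write $|g|$ for word length and $B_r=\{g:|g|\le r\}$. The constants $c,C>0$ below depend only on $\Gamma$ and its generators.

The group is *virtually nilpotent* if it has a nilpotent subgroup of finite index. It is *residually finite* if every finite subset maps injectively into some finite quotient. We use three theorems.

- **(F1)** $|B_r|$ is polynomially bounded if and only if $\Gamma$ is virtually nilpotent [11]. In that case $cr^D\le|B_r|\le Cr^D$ for $r\ge1$, where the integer $D$ is the *growth degree* [12].
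- **(F2)** Let $\mu$ be uniform on the list $e,s_1^{\pm1},\dots,s_k^{\pm1}$. If $\Gamma$ has growth degree $D$, then $\mu^{*j}(g)\ge cj^{-D/2}\exp(-C|g|^2/j)$ for $j\ge1$ and $|g|\le j/C$ [13, Theorem 5.1]. For finite $\Gamma$ this follows from convergence to the uniform law.
- **(F3)** Finitely generated matrix groups are residually finite [14].

## 3 Supervised Learning with Quantum Data Embedding

### 3.1 Quantum recurrent embedding neural network

A batch has $Q$ samples. Sample $q$ consists of a label $y_q$ and $n$-qubit Hamiltonians $H_1^{(q)},\dots,H_k^{(q)}$. We speak of a *$\Gamma$-batch* if each map $s_j\mapsto\exp(iH_j^{(q)})$ extends to a representation $\pi_q$ of $\Gamma$.

Every batch is a $\Gamma$-batch for the free group. Commuting data correspond to $\mathbb Z^k$, and the applications in [1] correspond to $\mathbb Z$. By (F3), each $\pi_q$ factors through the largest residually finite quotient of $\Gamma$. Assuming residual finiteness therefore loses nothing.

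Put $d=2^m$ and $P=|1_m\rangle\langle1_m|$. A *schedule* is a sequence $u_1,\dots,u_T$ of generators and their inverses. The $T$-slot QRENN and its loss are [1]

$$
U_q=W_TG_T\cdots W_1G_1W_0,\qquad G_t=P\otimes\pi_q(u_t)+(I-P)\otimes I,
$$

$$
\mathcal L=1-\frac1Q\sum_q\operatorname{Tr}\!\left[U_q(|\psi\rangle\langle\psi|\otimes\rho)U_q^\dagger\,(M_{y_q}\otimes I)\right].
$$

The blocks $W_t$ and the measurement $\{M_y\}$ act on the $m$-qubit processing register. The probe $\rho$ is an arbitrary $n$-qubit state.

**Initialization.** The blocks are independent 2-designs on $m$ qubits. The differentiated block, which may be any one of them, has the form $W_t=W^+\exp(i\theta\Omega)W^-$. Here $\Omega\ne0$ is traceless Hermitian, and $W^\pm$ are 2-designs independent of each other and of $\theta$. We assume no mixing on the data register.

We measure the variance in the units

$$
\mathcal V=\frac{\operatorname{Var}[\partial_\theta\mathcal L]}{c_\Omega},\qquad c_\Omega=\frac{2\|\Omega\|_F^2}{(d^2-1)(d+1)}.
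$$

### 3.2 Signal of a learning task

**Definition 1 (Signal).** Let $O_q$ be the traceless part of $M_{y_q}$. The signal of a batch and its weight within radius $r$ are

$$
\chi(g)=\frac1Q\sum_q\operatorname{Tr}[\rho\,\pi_q(g)]\,O_q,\qquad\Sigma_r=\sum_{g\in B_r}\|\chi(g)\|_F^2.
$$

For one sample, $\Sigma_0=\|O_1\|_F^2$ for all data and probes. A *binary* batch has labels $y_q=\pm1$ and the measurement $M_\pm=(I\pm Z^{\otimes m})/2$ of [1]. In this case

$$
\chi(g)=\tfrac12\sigma(g)Z^{\otimes m},\qquad\sigma(g)=\frac1Q\sum_qy_q\operatorname{Tr}[\rho\,\pi_q(g)].
$$

**Definition 2 (Solvable task).** Let $\gamma>0$. A binary batch is *$(\ell,\gamma)$-solvable* if some QRENN with at most $\ell$ slots and probe $\rho$ labels a uniformly chosen sample correctly with probability at least $(1+\gamma)/2$. Its width, schedule, blocks and measurement on the processing register are arbitrary.

**Lemma 1.** *An $(\ell,\gamma)$-solvable batch has $\Sigma_{2\ell}\ge d\gamma^2/4$.*

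The proof is in Appendix A.

### 3.3 Algebraic structure of the second moment

For $u\in\Gamma$, define unitaries on $\ell^2(\Gamma)$ by

$$
\mathsf L|g\rangle=|u^{-1}g\rangle,\qquad\mathsf R|g\rangle=|gu\rangle,\qquad\mathsf A=\mathsf{LR}.
$$

Write $[X]K=XKX^\dagger$, and set

$$
p=\frac1d,\quad\bar p=1-p,\quad\kappa=\frac1{d^2-1},\quad\tau=\frac1{d+1},\quad\alpha=d(d-2)\kappa=1-2\tau-\kappa.
$$

A slot loading $u$ acts on pairs of finitely supported positive semidefinite matrices by

$$
\begin{aligned}
K_0'&=[\bar p+p\mathsf A]K_0+\kappa p\bar p\,[\mathsf A-1]K_1,\\
K_1'&=\big(\alpha+\tau[\mathsf L]+\tau[\mathsf R]+\kappa[p+\bar p\mathsf A]\big)K_1+p\bar p\,[\mathsf A-1]K_0.
\end{aligned}\tag{1}
$$

This linear map preserves the semidefinite order and the sum $\operatorname{Tr}K_0+\operatorname{Tr}K_1$. The functional

$$
\chi[K]=\sum_{g,h}K(g,h)\operatorname{Tr}[\chi(h)^\dagger\chi(g)]
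$$

is monotone in the same order.

> **Proposition 1.** *Let $\theta$ belong to $W_t$. Start from $(K_0,K_1)=(0,|e\rangle\langle e|)$ and apply (1) for $u_T,\dots,u_{t+1}$. Reset $K_0$ to zero, then apply (1) for $u_t,\dots,u_1$. We have $\mathbb E[\partial_\theta\mathcal L]=0$ and*
> $$\mathcal V=\chi[K_1+(d+1)K_0].$$

The proof is in Appendix B. It follows the second moment of the evolved observable, as is standard for random circuits [15]. The matrices $K_0$ and $K_1$ describe the parts that are scalar and traceless on the processing register. The terms containing $\mathsf A$ create coherences between conjugate group elements, so (1) is in general not a classical Markov chain.

## 4 Absence of Barren Plateaus in QRENN

### 4.1 Commuting data

Suppose the Hamiltonians of each sample commute. Let $\Pi^q_\lambda$ be their joint eigenprojections, where $\lambda_t$ is the eigenvalue loaded in slot $t$. Put $\nu_\lambda=Q^{-1}\sum_q\operatorname{Tr}(\Pi^q_\lambda\rho)O_q$.

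> **Proposition 2.** *For commuting data and every width, depth and schedule,*
> $$\mathcal V=\sum_{\lambda,\lambda'}\operatorname{Tr}(\nu_\lambda\nu_{\lambda'})\prod_{t=1}^T\left(1-\frac4{d+1}\sin^2\frac{\lambda_t-\lambda_t'}2\right).\tag{2}$$
> *If $\Gamma=\mathbb Z^k$ and each generator, counted with its inverse, is loaded $N\ge dr^2$ times, then*
> $$\mathcal V\ge c\,(1+N/d)^{-k/2}\,\Sigma_r.\tag{3}$$

The proof is in Appendix C. For $Q=1$ and $m\ge2$, all terms of (2) are nonnegative, so $\mathcal V\ge\|O_1\|_F^2R^2$. The overlap bound of [1] thus holds at every depth. It also covers the random embedding weights of [1]: take $k=T$, absorb the weights into the Hamiltonians, and average. Inequality (3) needs no overlap. Its case $k=1$, $r=0$ is the QRENN counterpart of the bound in [6].

For batches, a condition involving the labels is unavoidable. Take the two Hamiltonians $Z\otimes I$ and $Y\otimes I$, opposite labels, and the probe $|+\rangle^{\otimes n}$. Both samples have $R^2=1/2$. Both spectral distributions are uniform on $\{\pm1\}$, so every circuit has the same output statistics on the two samples. Hence $\mathcal L\equiv1/2$.

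Propositions 2 and 3 of [1] therefore fail as stated for batches. Their proof discards cross terms between samples, and these can be negative. Formula (2) retains them.

### 4.2 Noncommuting data

The *echo schedule* with $N\ge1$ periods repeats

$$
s_1,\dots,s_k,s_k^{-1},\dots,s_1^{-1}
$$

$N$ times, so $T=2kN$. All trainable blocks remain independent, unlike in identity-block initialization [16].

> **Theorem 3.** *Let $\Gamma$ have growth degree $D$, and let $m\ge2$. Use the echo schedule with $N\ge dr^2$ periods, where $r\ge0$ is an integer. For every $n$, every $\Gamma$-batch, every probe and every differentiated block,*
> $$\mathcal V\ge c\,\exp(-CN/d^2)\,(1+N/d)^{-D/2}\,\Sigma_r,\tag{4}$$
> $$\mathcal V\ge c\,\exp(-Cr^2/d)\,(1+r)^{-D}\,d^{-4}\,T^{-2D}\,\Sigma_r.\tag{5}$$

The proof is in Appendix C. For (4), we show that (1) dominates a classical random walk on $\Gamma$, losing a fraction $O(d^{-2})$ of the mass per period. That loss becomes exponential for $N\gg d^2$. For (5), we use the classical walk only until it has spread over $B_r$. The symmetry of the schedule then shows that the remaining periods return an inverse-polynomial fraction of the mass to each point.

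With $r=0$, (5) rules out BP for any single sample, at every polynomial depth and every width $2\le m=O(\log n)$. The next result shows that the volume factor in (4) is unavoidable.

> **Proposition 4.** *Let $\Gamma\ne\{e\}$ be residually finite. For every width, every $T$-slot schedule and every $\ell\ge1$, there is an $(\ell,1/2)$-solvable $\Gamma$-batch of two samples with $\Sigma_\ell\ge d/8$ such that, for every differentiated block,*
> $$\mathcal V\le\frac{d\,\Theta}{4(|B_\ell|-1)},\qquad\Theta=\min\{d+1,\ 1+4T/d^2\}.$$
> *If $\Gamma$ is abelian, one may take $\Theta=1$.*

The proof, in Appendix D, averages over nearly orthogonal targets, as in classical lower bounds for gradient methods [17]. Take $\ell=r=\lfloor\sqrt{N/d}\rfloor$. Then (3) is optimal up to a constant for all $N\ge d$, and (4) is optimal up to a constant for $d\le N\le d^2$.

> **Theorem 5 (Main theorem).** *For a finitely generated, residually finite group $\Gamma$, the following are equivalent.*
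>
> *(i) $\Gamma$ is virtually nilpotent.*
>
> *(ii) There is a polynomial $F$ such that for each $\ell\ge1$ some width and schedule give*
> $$\operatorname{Var}[\partial_\theta\mathcal L]\ge\gamma^2/F(\ell)$$
> *on all $(\ell,\gamma)$-solvable $\Gamma$-batches, for every block and every Pauli string $\Omega\ne I$.*
>
> *For growth degree $D$, (ii) holds with $m=2\log_2\ell+O(1)$, $T=O(\ell^4)$ and $F(\ell)=C\ell^{D+2}$.*

**Proof.** For a Pauli string, $\|\Omega\|_F^2=d$, so

$$
\frac1{2(d+1)}\le\frac{c_\Omega d}4\le\frac2{3(d+1)}.\tag{6}
$$

Assume (i). Choose $4\ell^2\le d<8\ell^2$ and $N=4d\ell^2\le d^2$. Then (4) with $r=2\ell$, Lemma 1 and (6) give a variance of at least $c\gamma^2\ell^{-D-2}$.

Assume (ii), with $\Gamma\ne\{e\}$. Apply Proposition 4 to the width and schedule provided for $\ell$. By (6) and $\Theta\le d+1$,

$$
\frac1{4F(\ell)}\le\frac2{3(|B_\ell|-1)}.
$$

Thus $|B_\ell|\le1+3F(\ell)$, and (F1) gives (i). ∎

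Using (5) in place of (4) gives a statement in the form of [1, Proposition 3].

**Corollary 6.** *Fix a virtually nilpotent $\Gamma$. Let a $\Gamma$-batch of any size be $(\ell,\gamma)$-solvable, with $1\le\ell\le\operatorname{poly}(n)$ and $\gamma\ge1/\operatorname{poly}(n)$. Let $m=O(\log n)$ satisfy $2^m\ge4\ell^2$. For the echo schedule at every polynomial depth $T\ge8k2^m\ell^2$, and every Pauli string $\Omega\ne I$,*

$$
\operatorname{Var}[\partial_\theta\mathcal L]\ge1/\operatorname{poly}(n).
$$

*For $\Gamma=\mathbb Z^k$, the condition $2^m\ge4\ell^2$ can be dropped by (3).*

## 5 Applications in Quantum Supervised Learning

### 5.1 Classification of Hamiltonians

With one Hamiltonian $X_q$ per sample, $\sigma(j)=Q^{-1}\sum_qy_q\operatorname{Tr}[\rho\exp(ijX_q)]$. By (3), there is no BP at polynomial depth once $|\sigma(j)|\ge1/\operatorname{poly}(n)$ for some $|j|\le\sqrt{T/d}$.

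The criterion applies to the maximally mixed probe, and to the random diagonal Hamiltonians of [1]. These Hamiltonians are almost surely nondegenerate, and the probe used there has uniform diagonal. Their overlap is therefore $R^2=2^{-n}$, rather than the constant stated in [1].

### 5.2 Classification of noncommuting evolutions

**Involutions and Pauli strings.** The embedding $H=\frac\pi2(I-X)$ of [1] loads a Hermitian involution $X$ itself. Any two involutions represent the infinite dihedral group, which has $D=1$. Any $k$ Pauli strings represent a finite group depending only on $k$. Then $D=0$, and (5) does not decay with depth.

**Clock and shift.** The operators $|x\rangle\mapsto|x+1\bmod2^n\rangle$ and $|x\rangle\mapsto\exp(2\pi ix/2^n)|x\rangle$ have a scalar commutator. They represent the discrete Heisenberg group, which has $D=4$, so Theorem 3 applies.

These operators also generate the full matrix algebra. For $m\ge2$, the identity $[E_{12}\otimes a,E_{23}\otimes b]=E_{13}\otimes ab$ for matrix units shows that the DLA contains $\mathfrak{su}(2^{m+n})$; compare [10]. The design formula of [3] would give variance $O(2^{-n})$. By (5), the single-sample variance is inverse polynomial at every polynomial depth.

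**Unrestricted pairs.** For the free group on two generators, the batch of Proposition 4 with $\ell=T$ needs only $n=O(T)$ qubits (Appendix D). For Pauli $\Omega$ its variance is at most $3^{-T}=2^{-\Omega(n)}$. A Hadamard test with $T$ queries nevertheless classifies it with probability at least $3/4$.

## 6 Concluding Remarks and Discussion

At finite depth, the worst-case gradient variance of a QRENN on solvable tasks is controlled by the number of distinct short products of the data unitaries. Commutativity, eigenspace overlap and a small DLA are not needed.

Our results concern processing-register parameters at initialization, with blocks drawn from $m$-qubit designs. They do not establish convergence of training. For noncommuting data we use the echo schedule, and we need a logarithmically wide register to detect signals of polynomial order. We leave open whether constant width or an arbitrary periodic schedule suffices. The constants must depend on $k$: loading $Z$ on a fresh qubit in every slot, with probe $|+\rangle^{\otimes n}$, gives $\mathcal V=\|O_1\|_F^2\big(\frac{d-1}{d+1}\big)^T$ by (2).

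## Appendix A: Notation and Proof of Lemma 1

Let $\mathrm{Mat}_d$ denote the $d\times d$ matrices with the Frobenius inner product. Replacing $G_t$ by $\mathbf G_t=P\otimes u_t+(I-P)\otimes e$ defines a unitary element $\mathbf U$ of $\mathrm{Mat}_d\otimes\mathbb C\Gamma$, with $U_q=(\mathrm{id}\otimes\pi_q)(\mathbf U)$. We also view elements of this algebra as vectors in $\mathcal K=\mathrm{Mat}_d\otimes\ell^2(\Gamma)$. Conjugation by any circuit is a unitary operator on $\mathcal K$.

**Proof of Lemma 1.** Let $\mathbf U$ be the solving circuit, and let $\Delta$ be the difference of its two measurement operators, so $\|\Delta\|\le1$. The element

$$
a=\langle\psi|\mathbf U^*(\Delta\otimes e)\mathbf U|\psi\rangle=\sum_ga_g\,g
$$

is supported in $B_{2\ell}$. The success probability is $\frac12+\frac12\sum_ga_g\sigma(g)$.

In the regular representation, $a$ is a contraction. Applying it to $|e\rangle$ gives $\sum_g|a_g|^2\le1$. By Cauchy–Schwarz, $\gamma^2\le\sum_{g\in B_{2\ell}}|\sigma(g)|^2=4\Sigma_{2\ell}/d$. ∎

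## Appendix B: Proof of Proposition 1

Let $\{E_a\}$ be an orthonormal Hermitian basis of the traceless matrices. Define vectors $x_a$ and linear functionals $f_a$ by

$$
x_a=\partial_\theta\big(\mathbf U^*(E_a\otimes e)\mathbf U\big),\qquad f_a(X\otimes g)=\langle\psi|X|\psi\rangle\operatorname{Tr}[E_a\chi(g)].
$$

Then $-\partial_\theta\mathcal L=\sum_af_a(x_a)$. Averaging over $W^+$ makes the evolved observable scalar on the processing register. It then commutes with $\Omega$, so the mean vanishes.

We compute $\mathbb E|x_a\rangle\langle x_b|$ gate by gate, starting from the measurement.

**Designs.** Under conjugation, $\mathrm{Mat}_d$ splits into two inequivalent irreducible spaces, the scalars and the traceless matrices. Let $\mathsf P_0,\mathsf P_1$ be their projections. By Schur's lemma, averaging over a 2-design maps an operator $K$ on $\mathcal K$ to

$$
\mathsf P_0\otimes K_0+\kappa\,\mathsf P_1\otimes K_1,\qquad K_i=\operatorname{Tr}_{\mathrm{Mat}_d}[(\mathsf P_i\otimes1)K].\tag{7}
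$$

The design next to the measurement maps $|E_a\otimes e\rangle\langle E_b\otimes e|$ to the pair $(0,\delta_{ab}|e\rangle\langle e|)$. Terms with $a\ne b$ therefore vanish, and all $a$ give the same pair.

**Data gates.** The map $x\mapsto\mathbf G_t^*x\mathbf G_t$ acts on the group factor as follows:

- by $\mathsf L$ on the $d-1$ directions in $P\,\mathrm{Mat}_d\,(I-P)$;
- by $\mathsf R$ on the $d-1$ directions in $(I-P)\,\mathrm{Mat}_d\,P$;
- trivially on the $d(d-2)$ traceless directions supported on $I-P$;
- by $\mathsf A$ on $P$, and trivially on $P'=(I-P)/\sqrt{d-1}$.

In the last plane, use the scalar unit vector $\sqrt p\,P+\sqrt{\bar p}\,P'$ and the traceless unit vector $\sqrt{\bar p}\,P-\sqrt p\,P'$. In this basis the map is

$$
\begin{pmatrix}\bar p+p\mathsf A&\sqrt{p\bar p}\,(\mathsf A-1)\\ \sqrt{p\bar p}\,(\mathsf A-1)&p+\bar p\mathsf A\end{pmatrix}.
$$

Conjugating (7) by the full map and taking the two partial traces gives (1), since $(d-1)\kappa=\tau$.

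**The derivative.** The map $X\mapsto i[X,\Omega]$ kills scalars and has traceless range. Its squared Hilbert–Schmidt norm is $2d\|\Omega\|_F^2$. Conjugation by $\exp(i\theta\Omega)$ changes none of these facts. Between the averages over $W^+$ and $W^-$, the pair therefore becomes $(0,\,2d\kappa\|\Omega\|_F^2K_1)$. This is the reset, times a scalar.

**The input.** The functional $X\mapsto\langle\psi|X|\psi\rangle$ has squared norm $1/d$ on the scalars and $1-1/d$ on the traceless matrices. Summing over $a$ gives

$$
\operatorname{Var}[\partial_\theta\mathcal L]=2d\kappa\|\Omega\|_F^2\left(\frac{\chi[K_0]}d+\frac{\chi[K_1]}{d(d+1)}\right)=c_\Omega\,\chi[K_1+(d+1)K_0].\qquad∎
$$

## Appendix C: Lower Bounds on the Gradient Variance

### C.1 Lazy random walks

**Lemma 2.** *Let $\Gamma$ have growth degree $D$, and let $\mu_\beta=(1-\beta)\delta_e+\beta\mu$ with $0<\beta\le1$. If $|g|^2\le N\beta$, then $\mu_\beta^{*N}(g)\ge c(1+N\beta)^{-D/2}$.*

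**Proof.** First, $\mu^{*j}(g)\ge c(1+j)^{-D/2}$ whenever $|g|^2\le j$. For $j\ge C^2$ this follows from (F2). For the finitely many smaller $j$, use $\mu^{*j}(g)\ge(2k+1)^{-j}$.

Next, $\mu_\beta^{*N}=\mathbb E\,\mu^{*J}$ with $J\sim\operatorname{Bin}(N,\beta)$. A median of $J$ is at least $\lfloor N\beta\rfloor$ [18], and $\Pr[J>4N\beta]\le1/4$ by Markov's inequality. As $|g|^2$ is an integer, the event $|g|^2\le J\le4N\beta$ has probability at least $1/4$. ∎

### C.2 Proof of Proposition 2

For abelian $\Gamma$ we have $\mathsf A=1$. Thus $K_0$ stays zero and $K_1'=(1-2\tau+\tau[\mathsf L]+\tau[\mathsf R])K_1$. Proposition 1 gives

$$
\mathcal V=\mathbb E\,\|\chi(u_1^{\epsilon_1}\cdots u_T^{\epsilon_T})\|_F^2,
$$

where the $\epsilon_t$ are independent, equal each of $\pm1$ with probability $\tau$, and are zero otherwise. Substituting $\chi=\sum_\lambda\nu_\lambda\exp(i\epsilon\cdot\lambda)$ and $\mathbb E\exp(i\epsilon_tz)=1-4\tau\sin^2(z/2)$ proves (2).

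On $\mathbb Z^k$, the coordinates of this random element are independent. Each has law $\mu_\beta^{*N}$ on $\mathbb Z$, with $\beta=3\tau\in[1/d,3/d]$. Applying Lemma 2 to each coordinate proves (3). ∎

### C.3 Spreading over a ball

We prove (4). Since $d\ge4$, we have $\alpha\ge1/2\ge2\tau$. Dropping positive terms in (1) gives

$$
K_1'\succeq(\alpha+\tau[\mathsf L]+\tau[\mathsf R])K_1.\tag{8}
$$

The reset does not affect this inequality. Multiply (8) over one period and keep the terms with at most one translation. What remains is

$$
\alpha^{2k}+\alpha^{2k-1}\tau\sum_u\big([\mathsf L_u]+[\mathsf R_u]\big)=\omega\,\mathsf M,\qquad\omega=\alpha^{2k-1}(\alpha+4k\tau),
$$

where $u$ runs over the $2k$ letters of a period.

On diagonal matrices, $\mathsf M$ is a Markov kernel. It multiplies, on a uniformly chosen side, by an independent element of law $\mu_\beta$, where

$$
\beta=\frac{(4k+2)\tau}{\alpha+4k\tau},\qquad\frac1d\le\beta\le\min\Big\{1,\frac{8k+4}d\Big\}.
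$$

Multiplication on either side turns $\mu_\beta^{*j}$ into $\mu_\beta^{*(j+1)}$. Hence $K_1\succeq\omega^N\operatorname{diag}(\mu_\beta^{*N})$ after $N$ periods.

To bound $\omega$, write

$$
\log\omega=(2k-1)\log(1-2\tau-\kappa)+\log\big(1+(4k-2)\tau-\kappa\big).
$$

Apply $\log(1+z)\ge z-z^2$, valid for $z\ge-1/2$. The terms linear in $\tau$ cancel, so $\log\omega\ge-C/d^2$.

Since $r^2\le N/d\le N\beta$, Lemma 2 yields

$$
K_1\succeq c\,\exp(-CN/d^2)\,(1+N/d)^{-D/2}\sum_{g\in B_r}|g\rangle\langle g|.\tag{9}
$$

Proposition 1 now gives (4). ∎

### C.4 Returning at every depth

The next lemma is an operator analogue of the classical bound $\mu^{*2j}(e)\ge1/|B_j|$.

**Lemma 3.** *Apply (1) for $M$ full echo periods, with no reset, to $(0,|g\rangle\langle g|)$. If $|g|+2kM\le T$, the result satisfies*

$$
K_1\succeq\frac{|g\rangle\langle g|}{d^2|B_T|}.
$$

**Proof.** Let $\mathbf S$ be the circuit of these $M$ periods, with independent Haar blocks between slots and at both ends. Put $x=E_1\otimes g$. By Appendix B, the recursion computes the pair (7) associated with $\mathbb E|\mathbf S^*x\mathbf S\rangle\langle\mathbf S^*x\mathbf S|$.

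Write the middle block of $\mathbf S$ as a product of two independent Haar unitaries. The schedule is unchanged by reversing it and inverting each letter, and Haar measure is invariant under inversion. Therefore $\mathbf S=\mathbf Y'^*\mathbf Y$, where $\mathbf Y$ and $\mathbf Y'$ are independent, identically distributed circuits with $kM$ slots.

Let $\mathcal Y$ be the unitary $z\mapsto\mathbf Yz\mathbf Y^*$ on $\mathcal K$, and define $\mathcal Y'$ likewise. The vector $\mathcal Yx$ is supported in $B_T$. Thus

$$
\Xi=\mathbb E|\mathcal Yx\rangle\langle\mathcal Yx|
$$

has rank at most $d^2|B_T|$, and $\mathcal Yx$ lies in its range almost surely. For any $\xi\in\mathcal K$, independence gives

$$
\mathbb E|\langle\xi,\mathbf S^*x\mathbf S\rangle|^2=\mathbb E|\langle\mathcal Y\xi,\mathcal Y'x\rangle|^2=\mathbb E\|\Xi^{1/2}\mathcal Y\xi\|^2.
$$

Taking the inverse of $\Xi$ on its range, unitarity and Cauchy–Schwarz give

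$$
|\langle\xi,x\rangle|^2=\big|\mathbb E\langle\Xi^{1/2}\mathcal Y\xi,\ \Xi^{-1/2}\mathcal Yx\rangle\big|^2\le\mathbb E\|\Xi^{1/2}\mathcal Y\xi\|^2\cdot\operatorname{rank}\Xi.
$$

Hence $\mathbb E|\mathbf S^*x\mathbf S\rangle\langle\mathbf S^*x\mathbf S|\succeq|x\rangle\langle x|/(d^2|B_T|)$. Taking the partial trace that defines $K_1$ proves the lemma. ∎

**Proof of (5).** Apply (9) to the $N_0=dr^2$ periods nearest the measurement. After them,

$$
K_1\succeq c\,\exp(-Cr^2/d)\,(1+r)^{-D}\sum_{g\in B_r}|g\rangle\langle g|.
$$

For $r=0$ this holds by the initial condition.

The remaining periods form at most two runs with no reset inside, separated by at most one period containing the reset. Across that period, (8) retains a factor $\alpha^{2k}\ge4^{-k}$.

At the start of each run, discard $K_0\succeq0$ and apply Lemma 3 to each term $|g\rangle\langle g|$. Its hypothesis holds because $r+2k(N-N_0)\le T$. By linearity and monotonicity, the total factor retained is at least

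$$
4^{-k}(d^2|B_T|)^{-2}\ge c\,d^{-4}T^{-2D}.
$$

Proposition 1 gives (5), which completes the proof of Theorem 3. ∎

## Appendix D: Proof of Proposition 4

Run (1) over the whole schedule without any reset, and put $\widehat K=K_1+(d+1)K_0$. A reset only removes a positive term. So $\mathcal V\le\chi[\widehat K]$ for every batch and every block. The matrix $\widehat K$ is supported in $B_{2T}$ and does not depend on the batch.

**The trace.** Since $\operatorname{Tr}K_0+\operatorname{Tr}K_1=1$, we have $\operatorname{Tr}\widehat K\le d+1$. By (1), each slot increases $\operatorname{Tr}K_0$ by at most $4\kappa p\bar p=4/(d^2(d+1))$. Thus $\operatorname{Tr}\widehat K\le\Theta$. For abelian $\Gamma$, $K_0=0$ and the trace is $1$.

Averaging over $B_\ell\setminus\{e\}$ gives an element $h$ of this set with

$$
\tfrac12\big(\widehat K(h,h)+\widehat K(h^{-1},h^{-1})\big)\le\frac{\Theta}{|B_\ell|-1}.\tag{10}
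$$

**The batch.** Put $b=\max\{2T,\ell\}$, and choose a finite quotient of $\Gamma$ into which $B_b$ maps injectively. Let $\pi_+$ be its left regular representation, padded with trivial representations to a dimension $2^n$.

Set $\pi_-=J\pi_+J$, where $J=I-2|h\rangle\langle h|$. Give $\pi_\pm$ the label $\pm1$, and use the pure probe $(|e\rangle+|h\rangle)/\sqrt2$. For $g\in B_b$,

$$
\operatorname{Tr}[\rho\,\pi_\pm(g)]=\delta_{g,e}\pm\tfrac12(\delta_{g,h}+\delta_{g,h^{-1}}),\qquad\sigma(g)=\tfrac12(\delta_{g,h}+\delta_{g,h^{-1}}).
$$

In particular $\Sigma_\ell\ge d/8$. The Hadamard test for a shortest word representing $h$ is a QRENN with at most $\ell$ slots. It succeeds with probability $(1+\sigma(h))/2\ge3/4$, so the batch is $(\ell,1/2)$-solvable.

**The variance.** The quadratic form of $\widehat K$ is convex, so $\chi[\widehat K]$ is at most $d/4$ times the left side of (10). This proves the proposition. ∎

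For the free group in Section 5.2, use the classical free generators $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\2&1\end{pmatrix}$ of Sanov. Words in $B_b$ have entries of absolute value at most $3^b$. Reduction modulo $2\cdot3^b+1$ is therefore injective on $B_b$, which gives $n=O(b)$. The stated variance bound follows from (6) and $|B_T|-1\ge3^T$.
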